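# Observing the Confounder in Repeated Bilateral Trade: Tight Regret and Best-of-Both-Worlds Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated bilateral trade with i.i.d. bounded-density values and two-bit feedback. Cheng, Zhao, Zhao and Li showed that regret $T^\alpha$ on independent values forces regret $T^{1-\alpha/3}$ on dependent ones. We determine how far this improves when the cause of the dependence is observed. After each round, the learner sees a label with at most $N$ possible values, conditionally on which seller and buyer are independent. With two prices, the minimax regret is $\widetilde\Theta(T^{2/3}+T^{1/2}\min\{N,T\}^{1/4})$. For $N\ge2$, regret $n$ on independent values forces regret $\Omega(T\min\{\sqrt N/n,\,n^{-1/3}\})$ on the labelled class, and this tradeoff is tight up to logarithms. Up to logarithms, adaptation is therefore free until $N=T^{2/3}$, while from $N=T^{8/9}$ onward the $T^{7/9}$ barrier returns in full. Finally, a learner restricted to one price per round can achieve sublinear regret if and only if $N=o(T\log T)$. The lower bounds hold for every density bound $M\ge35$.

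## 1 Introduction

In repeated bilateral trade, an intermediary posts prices to a seller and a buyer and learns whether each accepts. For i.i.d. values with bounded density, the minimax regret is of order $T^{2/3}$ under independence. In general it is of order $T^{3/4}$, and it becomes linear if both agents must be offered the same price [2, 3]. Cheng, Zhao, Zhao and Li [1] proved that the first two rates cannot be had together: regret $O(T^{2/3})$ under independence costs $\Omega(T^{7/9})$ elsewhere. Their tradeoff is tight, so improving it requires more information or more structure.

Their hard instances suggest which information to consider. Each is a product density plus a rank-one perturbation, and

$$f_Sf_B+\phi\psi=\tfrac12(f_S+\phi)(f_B+\psi)+\tfrac12(f_S-\phi)(f_B-\psi).$$

All the dependence comes from one hidden coin. The economic examples in [1], item quality and macroeconomic shocks, are also common causes. Such a cause is often unknown when prices are set and recorded afterwards, for instance as a production lot or a market state.

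> *How much does it help to see the common cause after the fact, and how often must each of its values recur?*

We model the record as an unstructured label with at most $N$ values, given which the two valuations are independent. One might expect only small $N$ to help. Indeed, $N$ separate markets of $T/N$ rounds cost $N^{1/3}T^{2/3}$, which reaches $T^{3/4}$ at $N=T^{1/4}$. The true thresholds are much larger. For i.i.d. rounds and a fixed density bound $M\ge35$, we prove three results.

- **The impossibility can survive an observed confounder.** For $N\ge2$, regret $n$ under independence forces regret $\Omega(T\min\{\sqrt N/n,n^{-1/3}\})$. The $T^{7/9}$ bound of [1] thus already holds at $N=T^{8/9}$, where each label recurs about $T^{1/9}$ times and the minimax regret is only $\widetilde\Theta(T^{13/18})$.
- **One algorithm attains the frontier for every $N$.** It does not know $N$, and it retains the guarantees of [1], up to logarithms, when the label does not remove the dependence. With up to $T^{2/3}$ labels that do remove it, the regret is $\widetilde O(T^{2/3})$.
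- **One price suffices exactly when $N=o(T\log T)$.** The single-price minimax regret is $\widetilde\Theta(T^{2/3}+\min\{N,T\})$. It is $\Theta(N/\log T)$ when $T^{7/8}\log T\le N\le T\log T$.

For $N=T^\theta$, the regret exponents are as follows. The last row coincides with the known rates without labels.

| Range of $\theta$ | Two prices | Two prices, keeping $\widetilde O(T^{2/3})$ under independence | One price |
|---|---|---|---|
| $[0,2/3]$ | $2/3$ | $2/3$ | $2/3$ |
| $[2/3,8/9]$ | $1/2+\theta/4$ | $1/3+\theta/2$ | $\theta$ |
| $[8/9,1]$ | $1/2+\theta/4$ | $7/9$ | $\theta$ |
| $[1,\infty)$ | $3/4$ | $7/9$ | $1$ |

### 1.1 Techniques and challenges

**Information carried by pairs of rounds.** In [1], a round is informative only if both prices fall in the support of the perturbation. With labels, a cheap question to a seller can be combined with a costly question to a buyer from another round. We attach a hidden sign to each label and control these adaptive interactions through a quadratic martingale. A decoy optimum makes the cheap questions slightly costly. This produces the term $\sqrt N/n$.

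**Estimating the sum without learning its terms.** When $N$ is large, most labels receive few costly probes or none. We match each probe with the cheap rounds sharing its label, and with itself if there are none. The resulting estimator is unbiased for all label frequencies. With $n$ probes its variance is $O(1/n+N/n^2)$, whatever the number of candidate prices.

**Labels seen once.** With one price, a round cannot be matched with itself. The contribution of rare labels must then be extrapolated from those that recur. Polynomial approximation determines how well this can be done.

### 1.2 Related work

**Bilateral trade.** The closest work is [1]. We reuse its plateau marginals, its rank-one perturbation and its idea of auditing a learner's gain. Our matching is a within-label version of its temporal decoupling. The randomized two-price probe comes from [2, 3, 4]. Recent results treat global budget balance [5], feedback that reveals one valuation [6], and adversarially perturbed markets [7]. Contextual models [8, 9] reveal features before pricing and assume that values depend on them in a linear or Lipschitz way. Our labels arrive after pricing and have no geometry.

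**Adaptivity.** Causal bandits also use observations made after the action [10], and Liu, Attias and Roy [11] found the corresponding Pareto frontier. There the observation separates the action from an observed reward. Here it is unaffected by the action, it separates the two agents, and rewards are never observed. Decoy optima appear in [12], and discarding learners that underperform is standard in model selection [16].

**Functionals on large alphabets.** Zeng, Balakrishnan, Han and Kennedy [13] study treatment effects with a discrete confounder and passively sampled data. They obtain mean squared errors of order $1/n+N/n^2$ under additional structure, and show that consistency in general requires $N=o(n\log n)$. These are the statistical counterparts of two of our rates. Our single-price proofs adapt the moment-matching and polynomial methods of [13, 14, 15].

## 2 Problem Setting

Throughout, $T\ge3$. The triples $(Z_t,S_t,B_t)\in\mathbb N\times[0,1]^2$ are i.i.d. with unknown law $\nu$. In round $t$ the learner posts $0\le P_t\le Q_t\le1$. It then observes $\mathbf 1\{S_t\le P_t\}$, $\mathbf 1\{B_t\ge Q_t\}$ and the label $Z_t$. A *single-price* learner always has $P_t=Q_t$. A constant label gives the model of [1].

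**Objective and benchmark.** Let

$$r_\nu(p,q)=\mathbb E[(p-S+B-q)\mathbf 1\{S\le p,\ B\ge q\}],\qquad g_\nu(x)=r_\nu(x,x),\qquad g^*_\nu=\max_x g_\nu(x).$$

The regret of an algorithm $A$ is $R_T(A;\nu)=\mathbb E\sum_{t\le T}(g_\nu^*-r_\nu(P_t,Q_t))$. Comparing integrands gives

$$0\le r_\nu(p,q)\le\min\{g_\nu(p),g_\nu(q)\}.\tag{1}$$

With $C_\nu(p,q)=\mathbb P(S\le p,B\ge q)$, Fubini's theorem gives

$$g_\nu(x)=\int_0^xC_\nu(p,x)\,dp+\int_x^1C_\nu(x,q)\,dq=:g_\nu^L(x)+g_\nu^R(x).\tag{2}$$

**Instance classes.** The class $\mathcal H(M)$ contains all laws under which $(S,B)$ has density at most $M$. On this class $g_\nu$ is $2M$-Lipschitz [1, Lemma 9]. We consider two subclasses.

- In $\mathcal E_{\rm IV}(M)$, $S$ and $B$ are independent and the label is arbitrary.
- In $\mathcal C_N(M)$, $Z$ takes at most $N$ values, and $S$ and $B$ are independent given $Z$.

Write $\pi_z=\mathbb P(Z=z)$, $F_z(x)=\mathbb P(S\le x\mid Z=z)$ and $G_z(x)=\mathbb P(B\ge x\mid Z=z)$, all unknown. Put $\Gamma_z(x)=\int_0^xF_z$ and $H_z(x)=\int_x^1G_z$. On $\mathcal C_N(M)$,

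$$g_\nu^L=\sum_z\pi_zG_z\Gamma_z,\qquad g_\nu^R=\sum_z\pi_zF_zH_z.\tag{3}$$

The positive constants $c,C$ may change between lines and depend at most on $M$.

## 3 The Lower Bound with an Observed Confounder

We first bound what any learner can extract from the label. Define

$$\rho(N,n)=\min\{\sqrt N/n,\ n^{-1/3}\}.$$

**Theorem 1 (Lower bound).** *Let $M\ge35$, $N\ge2$ and $n\ge1$. For every algorithm $A$,*

$$\sup_{\nu\in\mathcal E_{\rm IV}(M)\cap\mathcal C_N(M)}R_T(A;\nu)\le n\quad\Longrightarrow\quad\sup_{\nu\in\mathcal C_N(M)}R_T(A;\nu)\ge c\,T\rho(N,n).$$

*Moreover, for every $N\ge1$ and every algorithm $A$,*

$$\sup_{\nu\in\mathcal C_N(M)}R_T(A;\nu)\ge c\big(T^{2/3}+T^{1/2}\min\{N,T\}^{1/4}\big).$$

*Proof sketch.* The independent instance has a plateau lying $\Theta(\varepsilon)$ below a decoy optimum. Dependence raises one of $\Theta(1/\varepsilon)$ intervals of the plateau above the decoy. For a typical interval, a regret budget of $n$ pays for $O(n)$ seller questions in that interval, $O(n)$ costly buyer questions, and $O(n\varepsilon)$ rounds asking both. About $n^2/N$ pairs of questions share a label. The information gained is $O(\varepsilon^2(n\varepsilon+n^2/N))$, which is small for $\varepsilon=c\rho(N,n)$. Appendix A gives the full proof.

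## 4 The Optimal Tradeoff Frontier

We now match Theorem 1. Fix a probe budget $n$ and a set $A$ of at most $K$ prices. The routine $\mathrm{Batch}(A,K)$ draws $x_t\sim\mathrm{Unif}(A)$ and $U_t\sim\mathrm{Unif}[0,1]$ afresh in each round. It plays:

- $nK$ *plain rounds* at $(x_t,x_t)$;
- $n$ *right probes* at $(\min\{x_t,U_t\},U_t)$;
- $n$ *left probes* at $(U_t,\max\{x_t,U_t\})$.

For $x\in A$, set $a_t=|A|\mathbf 1\{x_t=x,S_t\le x\}$ and $b_t=\mathbf 1\{x\le U_t\le B_t\}$. A plain round reveals $a_t$. A right probe reveals $b_t$ and $a_tb_t$, because the product vanishes unless $x_t=x\le U_t$. We estimate $g_\nu^R(x)$ by

$$\frac1n\sum_{t\text{ right probe}}\bar a_tb_t,\tag{4}$$

with three choices of $\bar a_t$.

- **Direct:** $\bar a_t=a_t$.
- **Matched:** $\bar a_t$ is the average of $a_s$ over the plain rounds with $Z_s=Z_t$. If there are none, $\bar a_t=a_t$.
- **Pooled:** $\bar a_t$ is the average of $a_s$ over all plain rounds.

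The left probes estimate $g_\nu^L(x)$ in the same way, using $|A|\mathbf 1\{x_t=x,B_t\ge x\}$ and $\mathbf 1\{S_t\le U_t\le x\}$. The sum of the two halves estimates $g_\nu(x)$.

Each estimator drives its own elimination *track*. Two of them may be biased, so we check every set before using it. An *audit round* for $A$ draws $x\sim\mathrm{Unif}(A)$ and $U\sim\mathrm{Unif}[0,1]$, and posts $(\min\{x,U\},\max\{x,U\})$. By (2), its trade indicator has mean $g_\nu(A):=|A|^{-1}\sum_{x\in A}g_\nu(x)$.

> **Algorithm 1: Audited matching.**
>
> **Input:** $M,T,n$. Let $L$ be the least odd integer at least $24\log T$, and let $C_M=10M+240$.
>
> Give each of the three tracks the set $\{0\}$. For $r=0,1,\dots$, until time runs out, put $\varepsilon_r=2^{-r}$ and do the following.
>
> 1. **Audit.** Score each track's set by its trade frequency over $nL$ audit rounds. Let $v$ be the highest score in any phase so far, and $A^\circ$ the set that received it.
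> 2. **Reset.** Replace by $A^\circ$ each set whose score is below $v-(C_M+2)\varepsilon_r$.
> 3. **Estimate.** For each track, run $\mathrm{Batch}(A,2^r)$ on its set $L$ times. Let $\widehat g(x)$ be the median of that track's $L$ estimates.
> 4. **Refine.** In each track, keep the prices $x$ with $\widehat g(x)\ge\max_A\widehat g-(2M+60)\varepsilon_r$. For each kept price $x$, add $x+\varepsilon_r/2$.

In phase $r$, all sets lie in $\{j2^{-r}:0\le j<2^r\}$, so the batches are well defined.

**Theorem 2 (Attaining the frontier).** *For every integer $n\in[T^{2/3},T]$, the regret of Algorithm 1 is at most*

$$Cn\log^2T+CT\cdot\begin{cases}0&\text{on }\mathcal E_{\rm IV}(M),\\ \rho(N,n)&\text{on }\mathcal C_N(M),\text{ for every }N,\\ n^{-1/3}&\text{on }\mathcal H(M).\end{cases}$$

This matches Theorem 1, up to logarithms, for $T^{2/3}\le n\le T^{1/2}\min\{N,T\}^{1/4}$. For any $N$, taking $n$ to be the larger of these two endpoints gives the minimax rate.

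*Proof sketch.* In each class, one track stays accurate down to the displayed precision. It is not reset before reaching that precision, and its scores keep $v$ close to $g_\nu^*$. The audits force the other tracks to play sets that are nearly as good. Appendix B gives the full proof.

## 5 Learning with a Single Price

Without labels, one price per round entails linear regret [2]. Let $R_T^{(1)}(N)$ be the minimax regret of single-price learners on $\mathcal C_N(M)$.

**Theorem 3 (Single-price threshold).** *For $M\ge35$ and $N\ge1$,*

$$c\Big(T^{2/3}+\min\Big\{T,\frac N{\log T}\Big\}\Big)\le R_T^{(1)}(N)\le C\min\Big\{(T^{2/3}+N)\log^2T,\ \frac N{\log T}+T^{7/8}\Big\}.$$

*In particular, $R_T^{(1)}(N)=o(T)$ if and only if $N=o(T\log T)$.*

*Proof sketch.* In our hard instances, a label seen once reveals nothing about the sign of the dependence it creates. We build two priors with opposite overall signs that are almost indistinguishable on the labels seen at least twice. The first upper bound drops the unmatched probes from (4). The second reweights the label counts by a Laguerre polynomial, which reduces the bias by a factor of order $\log T$. Appendix C gives the full proof.

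## 6 Further Discussion

**Value information.** In [1], knowing $g_\nu^*$ removes the tradeoff between two classes. It does the same for our entire scale of classes. The proof is in Appendix B.3.

**Corollary 4.** *Given $M$, $T$ and $g^*_\nu$, one algorithm has regret $\widetilde O(T^{2/3})$ on $\mathcal E_{\rm IV}(M)$, $\widetilde O(T^{2/3}+T^{1/2}N^{1/4})$ on every $\mathcal C_N(M)$, and $\widetilde O(T^{3/4})$ on $\mathcal H(M)$.*

**Gross surplus.** Off the diagonal, our proofs use the reward only through (1). They therefore also apply to the reward $(B-S)\mathbf 1\{S\le p,B\ge q\}$.

## 7 Conclusion and Limitations

For i.i.d. bounded-density markets, the value of an observed confounder is governed by four thresholds. Up to logarithms, dependence is free below $T^{2/3}$ labels. Above $T^{8/9}$, the label no longer helps a learner that insists on the independent-values rate. Above $T$, it no longer improves the two-price minimax rate. At $T\log T$, single-price learning fails.

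Our bounds leave logarithmic gaps, except in the single-price range $N\ge T^{7/8}\log T$. We do not treat adversarial sequences, one-bit feedback, or labels revealed before pricing.

## A Proof of Theorem 1

We construct the instances, bound the information available about them, and then choose the scale.

### A.1 The base and the hard family

We use the marginals of [1, Lemma 4] with $a=1/5$ and $u=2/5$. The seller's distribution function is $F(x)=\min\{5x/2,1\}$. The buyer's survival function $G$, and the gain curve $\bar g$ of the product law computed from (2), are:

| $x$ | $[0,\frac15]$ | $[\frac15,\frac25]$ | $[\frac25,\frac35]$ | $[\frac35,1]$ |
|---|---|---|---|---|
| $G(x)$ | $1$ | $\frac1{25x^2}$ | $\frac14$ | $\frac58(1-x)$ |
| $\bar g(x)$ | $x-\frac54x^2$ | $\frac3{20}$ | $\frac3{20}$ | $\frac{(1-x)(5x+3)}{16}$ |

Thus $\max\bar g=3/20$, and $\bar g\le3/20-1/16$ on the strip $W=(4/5,1)$. On $[1/5,3/10]$ we have $F\in[1/2,3/4]$ and $H(x):=\int_x^1G=1/(25x)\in[2/15,1/5]$.

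For an open interval $I$, let $\alpha_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$. Put $\beta=\alpha_W/2$, so that $\int\beta=1/200$ and $\beta\le1/20$. Both $G+\beta$ and $G-\beta$ are survival functions with density at most $10$.

Fix an integer $K\ge1$ and put $\varepsilon=1/(20(K+2))$. Then $\varepsilon\le1/60\le K\varepsilon$. Cut $(1/5,3/10)$ into consecutive open intervals $D,D',I_1,\dots,I_K$ of length $2\varepsilon$, and write $\alpha_i=\alpha_{I_i}$. Each of these tents has height $\varepsilon$ and integral $\varepsilon^2$.

**The decoy.** Let $F_0=F+(\alpha_D-\alpha_{D'})/100$, and let $g_0$ be the gain curve of the product law $(F_0,G)$. By (2),

$$100\,(g_0-\bar g)(x)=(\alpha_D-\alpha_{D'})(x)H(x)+G(x)\int_0^x(\alpha_D-\alpha_{D'}).$$

This vanishes outside the closure of $D\cup D'$, and the integral lies in $[0,\varepsilon^2]$. Hence

$$\frac3{20}+\frac\varepsilon{800}\le\max g_0\le\frac3{20}+\frac\varepsilon{400}.\tag{5}$$

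**The labels.** Let $J=\lfloor N/2\rfloor$, and let $Z=(j,e)$ be uniform on $[J]\times\{\pm1\}$. Fix $\sigma\in\{\pm1\}^J$. Under $\nu_{i,\sigma}$, for $i\in[K]$, the values are independent given $Z$, with

$$F_Z=F_0+e\sigma_j\alpha_i,\qquad G_Z=G+e\sigma_j\beta.$$

Define $\nu_{0,\sigma}$ in the same way but with $F_Z=F_0$. Seller densities are at most $7/2$, so all these laws belong to $\mathcal C_N(35)$. Under $\nu_{0,\sigma}$, $S$ is independent of $(Z,B)$, so this law also belongs to $\mathcal E_{\rm IV}(35)$.

**Lemma 5 (Costs).** *Under $\nu_{0,\sigma}$, a round with $Q_t\in W$ costs at least $1/16$, and a round with $P_t\in\bigcup_iI_i$ costs at least $\varepsilon/800$. Under $\nu_{i,\sigma}$, a round with $P_t\notin I_i$ costs at least $\varepsilon/400$.*

*Proof.* The gain curve of $\nu_{0,\sigma}$ is $g_0$, so the first two claims follow from (1) and (5). Under $\nu_{i,\sigma}$, averaging over $e$ gives the joint tail $F_0(p)G(q)+\alpha_i(p)\beta(q)$. By (2), the gain curve is $g_0+\alpha_i/200+\varepsilon^2\beta$. It equals $3/20+\varepsilon/200$ at the centre of $I_i$, is below $3/20$ on $W$, and equals $g_0$ outside $I_i\cup W$. Apply (1) and (5) again. ∎

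### A.2 Change of measure

Let $\mathbb P_i$ be the law of the interaction with $\nu_{i,\sigma}$ when $\sigma$ is uniform. Let $T_i$, $T_W$ and $T_{iW}$ count the rounds with $P_t\in I_i$, with $Q_t\in W$, and with both.

**Lemma 6 (Information in pairs).** *For $i\in[K]$ and $u,v,d\ge0$, the event $\mathcal G=\{T_i\le u,\ T_W\le v,\ T_{iW}\le d\}$ satisfies*

$$\big(\mathbb P_i(\mathcal G)-\mathbb P_0(\mathcal G)\big)^2\le8\varepsilon^2\Big(d+\frac{3uv+u^2}J\Big).$$

*Proof.* **Step 1: a richer experiment.** Put $\vartheta=4\varepsilon\le1/15$. After the action and the label $(j_t,e_t)$ are drawn, generate the feedback as follows.

(a) If $Q_t\in W$, disclose $\sigma_{j_t}$.

(b) If $P_t\in I_i$, disclose a fresh coin $\xi_t\in\{\pm1\}$. Its mean is $\vartheta\sigma_{j_t}$ under $\mathbb P_i$ and $0$ under $\mathbb P_0$.

(c) Draw the two acceptance bits independently, with probabilities $F_0(P_t)+e_t\xi_t\alpha_i(P_t)/\vartheta$ and $G(Q_t)+e_t\sigma_{j_t}\beta(Q_t)$.

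The first expression in (c) is a probability because $F_0\in[1/2,3/4]$ on $I_i$ and $\alpha_i/\vartheta\le1/4$. Averaging over $\xi_t$ gives the correct feedback law in both models. Any undisclosed variable in (c) has coefficient zero. Hence (c) is the same function of the disclosed history in both models.

Stop the experiment as soon as the learner chooses an action that would violate $\mathcal G$, without executing that action. Then $\mathcal G$ is the event that the experiment is never stopped. Let $\kappa$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ of the stopped histories, disclosures included.

**Step 2: one round.** Let $Y_j$ be the sum of the earlier coins with index $j$. Let $\Phi_t$ be the value of $\sum_jY_j^2$ after round $t$, frozen upon stopping.

Under $\mathbb P_0$, an undisclosed sign is conditionally uniform. Under $\mathbb P_i$, the likelihood factorizes over $j$. An undisclosed $\sigma_j$ therefore has conditional mean $\tanh(hY_j)$, where $h=\operatorname{artanh}\vartheta\le2\vartheta$.

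In the chain rule for $\kappa$, only (a) and (b) contribute. Step (a) contributes at most

$$\log\cosh(hY_{j_t})\le2\vartheta^2Y_{j_t}^2.$$

Let $m$ be the $\mathbb P_i$-conditional mean of $\sigma_{j_t}$ after (a). Step (b) contributes

$$-\tfrac12\log(1-\vartheta^2m^2)\le\vartheta^2m^2\le\vartheta^2\big(\mathbf 1\{Q_t\in W\}+\mathbf 1\{\sigma_{j_t}\text{ disclosed before round }t\}+Y_{j_t}^2\big).$$

The index $j_t$ is uniform and independent of the past and of the action. At most $v$ signs are ever disclosed. After averaging over $j_t$, an executed round contributes at most

$$\mathbf 1\{Q_t\in W\}\frac{2\vartheta^2\Phi_{t-1}}J+\mathbf 1\{P_t\in I_i\}\,\vartheta^2\Big(\mathbf 1\{Q_t\in W\}+\frac{v+\Phi_{t-1}}J\Big).\tag{6}$$

**Step 3: summation.** Use the filtration whose $t$-th element contains rounds $1,\dots,t$ and the next action. Under $\mathbb P_0$, $\Phi_t$ minus the number of coins drawn is a martingale. At most $u$ coins are drawn, so $\mathbb E_0\Phi_\tau\le u$ for every stopping time $\tau\le T$.

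The time just before the $k$-th executed round with $Q_t\in W$ is a stopping time, taken to be $T$ if there is no such round. Summing over $k\le v$, and arguing likewise for $P_t\in I_i$, gives

$$\mathbb E_0\sum_{t\text{ executed}}\mathbf 1\{Q_t\in W\}\Phi_{t-1}\le uv,\qquad\mathbb E_0\sum_{t\text{ executed}}\mathbf 1\{P_t\in I_i\}\Phi_{t-1}\le u^2.$$

By (6), $\kappa\le\vartheta^2(d+(3uv+u^2)/J)$. Pinsker's inequality finishes the proof. ∎

### A.3 Completion of the proof

**The tradeoff.** By the hypothesis and Lemma 5,

$$\sum_i\mathbb E_0T_i\le\min\{T,800n/\varepsilon\},\qquad\sum_i\mathbb E_0T_{iW}\le\mathbb E_0T_W\le16n.$$

Choose $i$ for which $\mathbb E_0T_i$ and $\mathbb E_0T_{iW}$ are both at most three times their averages over $[K]$. Set

$$u=\frac{36}K\min\{T,800n/\varepsilon\},\qquad v=192n,\qquad d=\frac{576n}K.$$

Three applications of Markov's inequality give $\mathbb P_0(\mathcal G)\ge3/4$. Since $K\varepsilon\ge1/60$, we have $u,v\le Cn$ and $d\le Cn\varepsilon$. Also $J\ge N/3$. The bound in Lemma 6 is thus at most $C(n\varepsilon^3+n^2\varepsilon^2/N)$.

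Take $K=\lceil C'/\rho(N,n)\rceil$, with an absolute constant $C'\ge72$ large enough to make this at most $1/16$. Then $\mathbb P_i(\mathcal G)\ge1/2$ and $u\le T/2$. By Lemma 5, the regret on $\nu_{i,\sigma}$, averaged over $\sigma$, is at least $\varepsilon T/1600\ge cT\rho(N,n)$.

**The term $T^{2/3}$.** This rate is known [2, 5]. We include the standard argument for our density bound. Use a constant label and the product laws $(F,G)$ and $(F+\alpha_i,G)$. The latter has gain curve $\bar g(x)+\alpha_i(x)H(x)+G(x)\int_0^x\alpha_i$. Under it, a round with $P_t\notin I_i$ costs at least $2\varepsilon/15-\varepsilon^2\ge\varepsilon/10$.

Choose $i$ with $\mathbb ET_i\le T/K$ under $(F,G)$. Only the seller bits in these $T_i$ rounds differ in law, so the divergence is at most $C\varepsilon^2T/K$. Take $K=\lceil C'T^{1/3}\rceil$ with $C'$ large. Markov's and Pinsker's inequalities show that $T_i\le T/2$ with probability at least $1/2$ under $(F+\alpha_i,G)$. The regret is therefore at least $cT^{2/3}$. This also settles $N=1$.

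**The minimax bound.** For $N\ge2$, let $R$ be the worst-case regret on $\mathcal C_N(M)$ and put $n=\max\{R,1\}$. The tradeoff gives $n\ge cT\rho(N,n)$. Hence $n^2\ge cT\sqrt N$ or $n^{4/3}\ge cT$. In either case $n\ge cT^{1/2}\min\{N,T\}^{1/4}$. Finally, $R\ge cT^{2/3}$ implies $R\ge cn$. ∎

## B Proof of Theorem 2

### B.1 What a batch estimates

**Lemma 7 (Variance).** *For each $x\in A$, the following estimators are unbiased for $g_\nu(x)$:*

*(i) the direct estimator on $\mathcal H(M)$, with variance at most $4K/n$;*

*(ii) the matched estimator on $\mathcal C_N(M)$, with variance at most $12/n+8N/n^2$;*

*(iii) the pooled estimator on $\mathcal E_{\rm IV}(M)$, with variance at most $20/n$.*

*Proof.* The two halves are symmetric, and $\operatorname{Var}(X+Y)\le2\operatorname{Var}X+2\operatorname{Var}Y$. It suffices to show that (4) has mean $g_\nu^R(x)$ and at most a quarter of the stated variance.

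For (i), $\mathbb E[a_tb_t]=\mathbb P(S\le x\le U\le B)=g_\nu^R(x)$ and $\mathbb Ea_t^2\le K$.

For (ii), let $k_z\sim\mathrm{Bin}(nK,\pi_z)$ count the plain rounds with label $z$. For $\pi_z>0$,

$$\mathbb E\frac K{\max\{k_z,1\}}\le\mathbb E\frac{2K}{k_z+1}\le\frac2{n\pi_z}.\tag{7}$$

Let $\widetilde F_z$ be the average of $a_s$ over these rounds, or $F_z(x)$ if $k_z=0$. Given all the plain rounds, the summands of (4) are i.i.d. with mean

$$\mu=\sum_z\pi_zH_z(x)\widetilde F_z.$$

For the labels with $k_z=0$, this uses conditional independence.

Given only the labels of the plain rounds, the variables $\widetilde F_z$ are independent. They have means $F_z(x)$ and variances at most $K/\max\{k_z,1\}$. By (3) and (7),

$$\mathbb E\mu=g_\nu^R(x),\qquad\operatorname{Var}\mu\le\sum_z\pi_z^2\frac2{n\pi_z}=\frac2n.$$

Given $Z_t=z$ and $k_z$, the second moment of $\bar a_t$ is at most $1+K/\max\{k_z,1\}$. Thus (7) gives $\mathbb E(\bar a_tb_t)^2\le1+2N/n$. By the law of total variance, the variance of (4) is at most $3/n+2N/n^2$.

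Part (iii) is part (ii) with the label replaced by a constant. ∎

### B.2 Completion of the proof

Phase $r-1$ lasts at least $n2^r$ rounds. Since also $n\le T$, every phase $r\ge0$ that begins satisfies

$$\varepsilon_r\ge n/T\ge n^{-1/2}.\tag{8}$$

In particular, there are $O(\log T)$ phases.

Choose a *reference track* and a precision $\delta$ as follows:

- on $\mathcal E_{\rm IV}(M)$, the pooled track and $\delta=0$;
- on $\mathcal C_N(M)$, the matched track and $\delta=\sqrt N/n$;
- on $\mathcal H(M)$, the direct track and $\delta=n^{-1/3}$.

We prove the bound $C(n\log^2T+T\delta)$ in each case. This suffices because $\mathcal C_N(M)\subseteq\mathcal H(M)$.

**Step 1: concentration.** If $\varepsilon_r\ge\delta$, then Lemma 7 and (8) bound the variance of the reference estimator by $20\varepsilon_r^2$, conditionally on the past. Its error exceeds $30\varepsilon_r$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds $30\varepsilon_r$ with probability at most $e^{-L/8}\le T^{-3}$. There are at most $2T$ such medians.

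Each score deviates from $g_\nu(A)$ by more than $n^{-1/2}$ with probability at most $2e^{-2L}$. So with probability $1-O(T^{-2})$, none of these deviations occurs. We work on this event. Its complement contributes $O(1)$ to the regret.

**Step 2: the reference track.** Since $g_\nu(1)=0$, there is a maximizer $x^*\in[0,1)$. Let $x_r^*=2^{-r}\lfloor2^rx^*\rfloor$. We claim that if $r=0$ or $\varepsilon_{r-1}\ge\delta$, the reference set $A$ at the start of phase $r$ satisfies

$$x_r^*\in A,\qquad g_\nu(x)\ge g_\nu^*-C_M\varepsilon_r\quad\text{for all }x\in A.\tag{9}$$

This is clear for $r=0$. Suppose (9) holds and $\varepsilon_r\ge\delta$. By (8), the score of $A$ is at least $g_\nu^*-(C_M+1)\varepsilon_r$, while $v\le g_\nu^*+\varepsilon_r$. So $A$ is not reset.

Next, $\widehat g(x_r^*)\ge g_\nu^*-(2M+30)\varepsilon_r$ and $\max_A\widehat g\le g_\nu^*+30\varepsilon_r$. Thus $x_r^*$ is kept, and $x_{r+1}^*$ belongs to the next set. Each kept price has gap at most $(4M+120)\varepsilon_r$. Each added price has gap at most $(5M+120)\varepsilon_r=C_M\varepsilon_{r+1}$. This proves the claim.

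The claim covers the first phase with $\varepsilon_r<\delta$, and $v$ never decreases. After the audit of any phase $r$, we therefore have

$$v\ge g_\nu^*-(C_M+1)\max\{\varepsilon_r,\delta\}.\tag{10}$$

**Step 3: all tracks.** After the reset step, every set in use satisfies

$$g_\nu(A)\ge v-(C_M+3)\varepsilon_r.\tag{11}$$

Given the past, a plain round on $A$ has expected regret $g_\nu^*-g_\nu(A)$. By (10) and (11), this quantity is at most $C(\varepsilon_r+\delta)$. Phase $r$ has $3Ln2^r$ plain rounds and $9Ln$ other rounds, each of the latter costing at most $1$. Each phase thus costs $O(Ln)$, plus $C\delta$ per round. Summing over phases proves the theorem. ∎

### B.3 Proof of Corollary 4

Run Algorithm 1 with $n=\lceil T^{2/3}\rceil$. Whenever an audit step ends with $v<g_\nu^*-(C_M+1)\varepsilon_r$, restart with $n$ replaced by $\min\{2n,T\}$. Work on the event of Step 1 for the first $O(\log T)$ runs.

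By (11) and the restart rule, a run with budget $n$ costs $O(n\log^2T)$. By (8) and (10), no restart occurs once $\delta\le n/T$. This holds from the start on $\mathcal E_{\rm IV}(M)$. It holds for $n\ge T^{1/2}N^{1/4}$ on $\mathcal C_N(M)$, and for $n\ge T^{3/4}$ on $\mathcal H(M)$. Summing the geometric costs proves the claim. ∎

## C Proof of Theorem 3

Parameters in this appendix are local to each subsection.

### C.1 The lower bound

Theorem 1 supplies the term $T^{2/3}$. We may therefore assume that $T$ is large and $N\ge T^{2/3}$. Put

$$L=\lceil2\log_2T\rceil,\quad J=\min\{\lfloor(N-1)/2\rfloor,TL\},\quad y_-=\frac1{48L},\quad y_+=\frac L{12},\quad w=\frac1{96L}.$$

**Step 1: instances.** Take $F,G,\beta$ from Appendix A.1, and let $\alpha=\alpha_{(1/5,3/10)}$, which has height $1/20$. Fix weights $\lambda_j\ge0$ and signs $\chi_j,\sigma_j$ for $j\in[J]$. Put $\Lambda=2T+\sum_j\lambda_j$.

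Label $0$ has probability $2T/\Lambda$ and carries the product law $(F,G)$. For $e=\pm1$, label $(j,e)$ has probability $\lambda_j/(2\Lambda)$ and carries the product law

$$(F+e\sigma_j\alpha,\ G+e\sigma_j\chi_j\beta).$$

This instance lies in $\mathcal C_N(35)$. Its joint tail is $F(p)G(q)+\eta\,\alpha(p)\beta(q)$, where $\eta=\sum_j\lambda_j\chi_j/\Lambda\in[-1,1]$. By (2),

$$g=\bar g+\frac{\eta\alpha}{200}+\frac{\eta\beta}{400}\le\frac3{20}+\frac{\eta\alpha}{200},$$

with equality on $[1/5,3/5]$. If $\eta>0$, price $x$ costs at least $\eta(1/20-\alpha(x))/200$. If $\eta<0$, it costs at least $|\eta|\alpha(x)/200$.

Let $\mathcal A=\{\sum_t\alpha(P_t)\le T/40\}$. The total cost is at least $|\eta|T/8000$ on each of the events $\mathcal A\cap\{\eta>0\}$ and $\mathcal A^c\cap\{\eta<0\}$.

**Step 2: two priors.** Let $P$ be a polynomial of degree at most $L$, and let $\|P\|$ be its supremum norm on $[0,y_+]$. The Markov brothers' inequality states that $\|P'\|\le2L^2\|P\|/y_+$. Since $y_-=y_+/(4L^2)$, it follows that

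$$\|P\|\le\max_{[y_-,y_+]}|P|+\tfrac12\|P\|,\qquad\text{so}\qquad|P(0)|\le2\max_{[y_-,y_+]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[y_-,y_+]$ with total variation at most $2$ and

$$\int d\mu=1,\qquad\int y^d\,d\mu=0\quad(1\le d\le L).\tag{12}$$

Under the priors $\Pi_\pm$, the triples $(\lambda_j,\chi_j,\sigma_j)$ are i.i.d. and are drawn as follows.

- The weight has law $w|\mu|(dy)/y$ on $[y_-,y_+]$, with the remaining mass at $0$. This is possible because $2w/y_-=1$.
- For $\lambda_j>0$, set $\chi_j=\pm\frac{d\mu}{d|\mu|}(\lambda_j)$. Otherwise set $\chi_j=1$.
- The sign $\sigma_j$ is uniform and independent.

Then $\mathbb E\lambda_j\le2w$, $\mathbb E[\lambda_j\chi_j]=\pm w$ and $\mathbb E\lambda_j^2\le2wy_+\le1$. By Markov's inequality, $\sum_j\lambda_j>T$ has probability at most $1/48$. By Chebyshev's inequality, $\pm\sum_j\lambda_j\chi_j<Jw/2$ has probability at most $4/(Jw^2)=o(1)$. Hence

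$$\Pi_\pm\big(\pm\eta\ge Jw/(6T)\big)\ge9/10.\tag{13}$$

**Step 3: indistinguishability.** Draw independent counts $k_0\sim\mathrm{Poi}(2T)$ and $k_j\sim\mathrm{Poi}(\lambda_j)$. List each index $j\ge0$ exactly $k_j$ times, in uniformly random order. Given its length, this list is i.i.d. with the correct index law. Use its first $T$ entries as the indices of the labels, adding fresh draws if it is too short. Draw the signs $e_t$ independently. By Chebyshev's inequality, $\mathbb P(k_0<T)\le2/T$.

On $\{k_0\ge T\}$, condition on $k_0$ and on the pairs $O_j=(k_j,\chi_j\mathbf 1\{k_j\ge2\})$ for $j\in[J]$. We claim that the transcript then has the same law under both priors. The order, the signs $e_t$, and the signs $\sigma_j$ with $k_j\ge2$ have the same conditional law. Together with the $O_j$, they determine the feedback kernel of every round whose index is $0$ or has $k_j\ge2$.

If $k_j=1$, the uniform sign $\sigma_j$ is used at most once. After averaging over it, the two bits at the single price $x$ have means $F(x)$ and $G(x)$. Their covariance is $\chi_j\alpha(x)\beta(x)=0$. This kernel does not depend on the prior either, which proves the claim.

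The two laws of $O_j$ agree on $\{k_j\le1\}$. To bound their total variation distance, expand $e^{-y}$ and apply (12):

$$w\sum_{k\ge2}\frac1{k!}\Big|\int e^{-y}y^{k-1}d\mu\Big|\le2w\sum_{d>L}\frac{2^{d+1}y_+^d}{(d+1)!}\le2w\sum_{d>L}\Big(\frac{2ey_+}d\Big)^d\le2w\,2^{-L}.$$

The two transcript laws are therefore within $2/T+2Jw2^{-L}\le3/T$ in total variation.

**Step 4: conclusion.** We obtain $\mathbb P_+(\mathcal A)+\mathbb P_-(\mathcal A^c)\ge1-3/T$. By (13) and Step 1, under one of the priors the cost is at least $Jw/48000$ with probability at least $1/4$. Finally, $Jw\ge c\min\{T,N/\log T\}$. ∎

### C.2 The upper bound $(T^{2/3}+N)\log^2T$

We may assume $N\le T$. Put $n=\lceil\max\{T^{2/3},N\}\rceil$. Run only the matched track of Algorithm 1, with no audits or resets. In every probe post $(U_t,U_t)$, which still reveals $b_t$ and its left counterpart. Replace by zero each summand of (4) whose label has no plain round.

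Inequality (8) still holds, and $\sqrt N/n\le n^{-1/2}\le\varepsilon_r$. So the original matched estimator, defined on the same draws, has variance at most $20\varepsilon_r^2$. Its error exceeds $13\varepsilon_r$ with probability at most $1/8$.

The deleted part is nonnegative, and its mean is at most

$$2\sum_z\pi_z(1-\pi_z)^{n2^r}\le\frac{2N}{n2^r}\le2\varepsilon_r.$$

It exceeds $16\varepsilon_r$ with probability at most $1/8$. The modified estimator is thus within $30\varepsilon_r$ with probability at least $3/4$.

Steps 1 and 2 of Appendix B.2 now give (9) in every phase, with probability $1-O(T^{-2})$. Each of the $O(\log T)$ phases costs $O(n\log T)$. ∎

### C.3 The upper bound $N/\log T+T^{7/8}$

**Lemma 8 (Weights that ignore singletons).** *For each integer $L\ge1$, there is a function $\omega$ on the nonnegative integers with $\omega(0)=\omega(1)=0$ and $|\omega(k)|\le2\cdot16^Lk$, such that for $k\sim\mathrm{Poi}(y)$ and $y>0$,*

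$$|\mathbb E\omega(k)-y|\le\min\Big\{y,\frac4{L^2y}\Big\},\qquad\operatorname{Var}\omega(k)\le4\cdot256^Ly.$$

*Proof.* Let $\mathcal L_L(y)=\sum_{k=0}^L\binom Lk(-y)^k/k!$ be the Laguerre polynomial. It satisfies $|\mathcal L_L(y)|\le e^{y/2}$ for $y\ge0$ [17, (7.21.3)], and $\mathcal L_L'=-\sum_{j<L}\mathcal L_j$. The polynomial $Q(y)=(1-\mathcal L_L(y))/(Ly)$ therefore satisfies

$$Q(0)=1,\qquad|Q(y)|\le e^{y/2}\min\{1,2/(Ly)\}.$$

Write $yQ(y)^2=\sum_kc_ky^k/k!$. Then $c_0=0$, $c_1=1$, and $c_k=0$ for $k\ge2L$. The coefficient of $y^j/j!$ in $Q$ has modulus at most $2^L/L$. Hence $|c_k|\le k2^{k-1}4^L/L^2\le16^L$ for $k<2L$.

Set $\omega(k)=k-c_k$. Then $y-\mathbb E\omega(k)=ye^{-y}Q(y)^2$, which gives the bias bound. Also $\operatorname{Var}\omega(k)\le2y+2\cdot256^L\,\mathbb P(k\ge1)\le4\cdot256^Ly$. ∎

**The algorithm.** Put $K=\lceil T^{1/8}\rceil\ge2$ and $L=\lceil(\log_2T)/32\rceil$, so that $16^L\le16T^{1/8}$. Run epochs with independent $\mathrm{Poi}(m)$ lengths, for $m=1,2,4,\dots,2^{\lceil\log_2(2T)\rceil}$. They fail to cover the horizon with probability at most $2/T$, which costs $O(1)$. In each round, post one of three prices:

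- with probability $1/K$, a uniform point of $\{0,1/K,\dots,(K-1)/K\}$ (a *grid round*);
- with probability $1/K$, a price $U_t\sim\mathrm{Unif}[0,1]$ (a *uniform round*);
- otherwise, the grid maximizer of the previous epoch's estimate $\widehat g$, or $0$ in the first epoch.

To define $\widehat g$, fix a grid point $x$. If $s$ is a grid round at $x$ and $t$ is a uniform round, put

$$h_x(s,t)=K^3\big(\mathbf 1\{S_s\le x<U_t\le B_t\}+\mathbf 1\{S_t\le U_t\le x\le B_s\}\big).$$

Otherwise put $h_x(s,t)=0$. This quantity is observable. Let $k_z$ count label $z$ in the epoch. Split its occurrences, in order, into $\lfloor k_z/2\rfloor$ disjoint pairs, and let $\widehat g_z(x)$ be the average of $h_x$ over these pairs. Set

$$\widehat g(x)=\frac1m\sum_{z:\,k_z\ge2}\omega(k_z)\,\widehat g_z(x).$$

**The estimation error.** For a pair with label $z$, $h_x$ lies in $[0,K^3]$. Its mean is $F_z(x)H_z(x)+G_z(x)\Gamma_z(x)$, the conditional gain, which lies in $[0,1]$. Thus $\operatorname{Var}(\widehat g_z(x)\mid k_z)\le3K^3/k_z$ for $k_z\ge2$.

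The counts $k_z\sim\mathrm{Poi}(m\pi_z)$ are independent, and so are the summands of $\widehat g(x)$. By (3), Lemma 8 and the law of total variance,

$$|\mathbb E\widehat g(x)-g_\nu(x)|\le b_m:=\frac1m\sum_z\min\Big\{m\pi_z,\frac4{L^2m\pi_z}\Big\},\qquad\operatorname{Var}\widehat g(x)\le\frac{16\cdot256^LK^3}m.$$

Bounding a maximum of squares by their sum gives $\mathbb E\max_x|\widehat g(x)-\mathbb E\widehat g(x)|\le4\cdot16^LK^2/\sqrt m$. The expected gap of the grid maximizer is therefore at most

$$\frac{2M}K+2b_m+\frac{8\cdot16^LK^2}{\sqrt m}.$$

**Summation.** This price is used in the next epoch, whose length is independent of it and has mean $2m$. For each $z$, the terms $\min\{m\pi_z,4/(L^2m\pi_z)\}$ are at most $2/L$. They decay geometrically on both sides of $m\pi_z=2/L$. Hence $\sum_mmb_m\le8N/L$.

Exploration costs $O(T/K)$. The total regret is at most

$$C\Big(\frac TK+\frac NL+16^LK^2\sqrt T\Big)\le C\Big(\frac N{\log T}+T^{7/8}\Big).$$

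Together with C.1 and C.2, this proves Theorem 3. ∎
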